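\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cR}{{\cal R}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\sC}{{\mathscr C}}
\newcommand{\sG}{{\mathscr G}}
\newcommand{\sH}{{\mathscr H}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\epr}{\hfill\rule{5pt}{7pt}\par\medskip}
\begin{document}
\title{Nonparametric estimation from quantized data in the $M/G/\infty$ queue and in a related Gaussian model}
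\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the service time distribution $G$ of an $M/G/\infty$ queue when, on a regular time grid, one only learns how the queue length compares with a given set of thresholds. The minimax absolute error for $G$ and its derivatives at a point is found up to constant factors, uniformly in the threshold set, the known arrival rate $\lambda\geq1$, all large horizons $T$ and all small sampling intervals. We assume a bounded density, a bounded second moment and local H\"older smoothness of order at least one. The mean queue length lies in a window of width of order $\sqrt\lambda$; this window contains a threshold, and the thresholds are not much denser elsewhere. The risk is determined by the packing numbers of the threshold set. Under fast sampling, one threshold yields the rate $[\log(2(\lambda\wedge T))/T]^{1/2}$ for $G$, and a number of thresholds of order $[\log(2(\lambda\wedge T))]^{1/2}$ is necessary and sufficient for the rate $T^{-1/2}$. We also obtain the minimax rates for covariance derivatives of a quantized short--memory Gaussian process with roughness index $\alpha\in(0,1]$. There, keeping only the signs has the same effect on the rates as halving $\alpha$.
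\end{abstract}

\noindent{\bf Short Title:} Estimation in the quantized $M/G/\infty$ queue

\noindent{\bf AMS Subject Classification:} 62G05, 62M09, 60K25

\section{Introduction}
Let customers enter a service system at the epochs $\{\tau_j\}$ of a Poisson process of rate $\lambda$. Nobody waits: the $j$th customer stays for a time $\sigma_j$ and leaves at $y_j=\tau_j+\sigma_j$. The $\sigma_j$ have distribution $G$ and are independent of each other and of the arrivals. This is the $M/G/\infty$ queue, and we write $X(t)$ for the number of customers present at time $t$. The statistical task is to recover $G$ when customers cannot be followed individually.

Earlier work deals with three kinds of data:
\begin{itemize}
\item[(i)] the arrival and departure epochs, unmatched;
\item[(ii)] the queue length $X(t)$;
\item[(iii)] the indicator of the event that the system is empty.
\end{itemize}
For scheme (i), Brown (1970) found a consistent estimator, and Goldenshluger (2018) constructed estimators with explicit mean squared errors. Bingham and Pitts (1999) treated (ii) and (iii), and Hall and Park (2004) estimated the service time density from busy periods. Goldenshluger (2015) asked what accuracy is achievable. For scheme (ii) on a sufficiently fine grid in $[0,T]$ he differentiated the empirical covariance function and obtained the rate $T^{-\beta/(2\beta+2)}$ for $\beta$--smooth $G$. Since the likelihood is not explicit, he proved a lower bound for a substitute problem, that of estimating the derivative of the covariance function of a Gaussian process. Later Sauri and Veraart (2022) established a central limit theorem with normalization $\sqrt T$ for a finite difference estimator in trawl processes, a class which includes the queue--length process.

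Schemes (ii) and (iii) are the two ends of one family. Fix a set $\cA$ of thresholds and record only which of them are exceeded by $X(t)$. Then $\cA=\bZ_+$ is scheme (ii), and $\cA=\{0\}$ is scheme (iii). Between them lie congestion alarms, occupancy reported in a few grades, rounded counts and counters that saturate. The aim of this paper is to find the achievable accuracy as a function of $\cA$, for thresholds in the operating range of the queue and uniformly in the load.

The answer has a simple form. Let $N(\eps)$ be the largest number of thresholds in the operating range that are at least $\eps\sqrt\lambda$ apart, and let $\delta$ be the sampling interval. Under the conditions of Section~2, the minimax absolute error in estimating $G(x_0)$ is of the order
\begin{equation}\label{eq:main}
\delta^\beta+\frac1{\sqrt T}\bigg[1+\int_{(\lambda\wedge T)^{-1/2}}^1\frac{\rd\eps}{\eps N^2(\eps)}\bigg]^{1/2}.
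\end{equation}
The conditions are, briefly, that $G$ has a bounded density, a bounded second moment and local smoothness $\beta\ge1$, that $\lambda\geq1$ is known, and that the operating range contains a threshold and is, up to a constant factor, where the thresholds are densest. Thus one bit per observation loses at most a factor $\sqrt{\log T}$ against the exact count, however large the system, and for $\lambda\geq T$ no procedure avoids this loss. We obtain the corresponding formula for all derivatives of $G$ of order less than $\beta$. For the density the loss can be a power of $T$.

The attaining estimator uses a different subset of the thresholds at each time scale. The lower bound is proved in the queueing model itself. We single out a fraction of the customers and reshuffle their arrival and departure epochs by independent signs attached to dyadic intervals. A sign can influence the data only if the queue is near a threshold on its interval, and this bounds the Fisher information. Two ideas here have precedents. Averaging over the unknown matching is familiar from the broken sample problem [Bai and Hsing (2005)]. Bounding low order coefficients of a function by the probability that a variable has to be looked at is the idea of the revealment inequality of Schramm and Steif (2010).

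The same argument solves the quantized version of the Gaussian problem, for short--memory processes that are at least as rough as Brownian motion. Recovery of a covariance function from signs goes back to Van Vleck and Middleton (1966); the resulting estimators were analyzed by Hinich (1967) and McNeil (1967). For one--bit estimation of covariance matrices see Dirksen, Maly and Rauhut (2022), and Cheng and Chen (2026), who give minimax lower bounds for Toeplitz matrices close to the identity. In our setting neighboring observations are almost perfectly correlated. We know of no earlier lower bound that captures the effect of quantization in this regime, for either model.

The paper is organized as follows. Section~2 states the problem, and Section~3 collects properties of the quantized queue--length process. Section~4 contains the estimator and the matching risk bounds. The Gaussian model is the subject of Section~5. All proofs are in Section~6.

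\section{Problem formulation}
Let $G$ have density $g$. In the steady state the pairs $(\tau_j,y_j)$ form a Poisson process $\Pi$ with intensity $\lambda g(y-\tau)$, and $X(t)=\sum_j{\bf1}(\tau_j\le t<y_j)$. The variable $X(t)$ is Poisson with mean $\rho=\lambda\rE_G\sigma$, and
\begin{equation}\label{eq:r}
{\rm cov}_G\{X(0),X(t)\}=\lambda r(t),\qquad r(t):=\int_{|t|}^\infty[1-G(x)]\rd x .
\end{equation}
The rate $\lambda\ge1$ is known. Given $\cA\subseteq\bZ_+=\{0,1,\dots\}$, $t_i=i\delta$ and $T=n\delta$, we observe
\[
Y^n=\{{\bf1}(X(t_i)\le a):\ a\in\cA,\ i=1,\dots,n\}.
\]
The target is $G^{(k)}(x_0)$, where $x_0>0$ and the integer $k\geq 0$ are fixed. For a class $\sG$ put
\[
\cR_k[\hat\vartheta;\sG]=\sup_{G\in\sG}\rE_G|\hat\vartheta(Y^n)-G^{(k)}(x_0)|,\qquad
\cR_k^*[\sG]=\inf_{\hat\vartheta}\cR_k[\hat\vartheta;\sG].
\]

The queue length fluctuates on the scale $\sqrt\lambda$. Accordingly, the {\em operating range} is a given closed interval $W\subset[0,\infty)$ of length $B\sqrt\lambda$, $B\ge1$. We always assume that $\cA\cap W\neq\emptyset$.

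\begin{definition}
Let $\beta\ge1$, $\ell=\lceil\beta\rceil$, $L>0$, $K\ge2$ and $I=[x_0-d,x_0+d]\subset(0,\infty)$.
\begin{itemize}
\item[{\rm(i)}] $\sH_\beta(L,I)$ is the set of functions $F$ with $|F^{(\ell-1)}(x)-F^{(\ell-1)}(y)|\le L|x-y|^{\beta-\ell+1}$ on $I$.
\item[{\rm(ii)}] $\sG$ is the set of distribution functions $G\in\sH_\beta(L,I)$ on $\bR_+$ such that $g\le K$, $\rE_G\sigma^2\le K$ and $\lambda\rE_G\sigma\in W$.
\item[{\rm(iii)}] $G_0\in\sG$ is an interior point if $G_0\in\sH_\beta(L/2,I)$, $\rE_{G_0}\sigma^2\le K/2$, and $1/K\le g_0\le K/2$ on $I$.
\end{itemize}
\end{definition}
For instance, if $\lambda\in W$ and $K,L$ are large, the standard exponential law is an interior point.

Call a set of thresholds {\em $\eps$--separated} if its points are at least $\eps\sqrt\lambda$ apart. Let $N(\eps;W')$ be the maximal size of an $\eps$--separated subset of $\cA\cap W'$, and let $N(\eps)=N(\eps;W)$. For $0<h\le1$ define
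\begin{equation}\label{eq:p}
\eps(h)=h^{1/2}\vee\lambda^{-1/2},\qquad p(h)=\eps(h)N(\eps(h)).
\end{equation}
Informally, $p(h)$ is the chance that a threshold is within reach of the queue during a time $h$. The next condition is needed for the lower bounds only.

\begin{assumption}\label{as:1}
$N(\eps;W')\le KN(\eps)$ for every $\eps>0$ and every translate $W'$ of $W$.
\end{assumption}
It holds for every $\cA\subset W$, and also for $\cA=\bZ_+$.

Throughout, $k<\beta$. The letters $c,C,T_0,\delta_0$ denote positive constants that depend on $\beta,k,L,K,B,x_0,d$ only (and on $\alpha$ in the Gaussian model); so do the constants implied by $\lesssim$ and $\asymp$. In particular, they do not depend on $\lambda$, $\cA$, the position of $W$, $T$ or $\delta$. We assume that $T\ge T_0$ and $\delta\le\delta_0$.

\section{Quantized queue--length process}
Put $d_0=(d\wedge1)/20$ and $h_0=d_0/(16(\ell+1))$. A lag $x\in\delta\bZ$ is {\em admissible} if $|x-x_0|\le d_0$. For a finite non--empty set $\cB\subseteq\cA\cap W$ let
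\[
Y_\cB(t)=\frac1{|\cB|}\sum_{a\in\cB}{\bf1}(X(t)\le a),\qquad C_\cB(x)=\rE_G[Y_\cB(0)Y_\cB(x)].
\]
The pair $(X(0),X(x))$ is distributed as $(U+V,U+V')$, where $U,V,V'$ are independent Poisson variables with means $\lambda r(x)$, $\rho-\lambda r(x)$, $\rho-\lambda r(x)$. Therefore $C_\cB(x)=\Psi_\cB(\rho,r(x))$ with a known function $\Psi_\cB$. Let $\kappa=(x_0\wedge K^{-1})/4$. If $G\in\sG$ and $x\ge x_0/2$, then $(\rho,r(x))$ belongs to the convex set
\[
\Theta=\{(\rho,r):\ \rho\in W,\ \rho\le\lambda\sqrt K,\ 0\le r\le\rho/\lambda-\kappa\}.
\]

\begin{proposition}\label{pr:link}
On $\Theta$ one has $\partial_r\Psi_\cB\ge c$, and the partial derivatives of $\Psi_\cB$ of order at most three in the variables $(\rho/\sqrt\lambda,r)$ are bounded by $C$. Also, $\rP\{{\rm Poisson}(\rho)=a\}\ge c/\sqrt\lambda$ for $a\in\cA\cap W$.
\end{proposition}

Let $n'$ be the integer part of $n/2$. For $x,h\in\delta\bZ_+$ define
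\begin{gather*}
\bar Y_\cB=\frac1{n'}\sum_{i=1}^{n'}Y_\cB(t_i),\qquad
\hat C_\cB(x)=\frac1{n'}\sum_{i=1}^{n'}Y_\cB(t_i)Y_\cB(t_i+x),\\
S_{\cB,h}(x)=-\frac1{n'}\sum_{i=1}^{n'}[Y_\cB(t_i+h)-Y_\cB(t_i)][Y_\cB(t_i+x+h)-Y_\cB(t_i+x)].
\end{gather*}
With $\nabla_h^2F(x)=F(x+h)-2F(x)+F(x-h)$ we have $\rE_GS_{\cB,h}(x)=\nabla_h^2C_\cB(x)$. The next statement bounds the variances of these statistics and shows that the bound improves for pairs of different scales.

\begin{proposition}\label{pr:cov}
Let $G\in\sG$, let $x,x'$ be admissible, and let $h'\le h\le h_0$ be positive multiples of $\delta$.
\begin{itemize}
\item[{\rm(i)}] ${\rm var}_G\,\bar Y_\cB+{\rm var}_G\,\hat C_\cB(x)\le C/T$.
\item[{\rm(ii)}] Let $\cB$ be $\eps(h)$--separated and $\cB'$ be $\eps(h')$--separated. With $p=\eps(h)|\cB|$ and $p'=\eps(h')|\cB'|$,
\begin{equation}\label{eq:cov}
|{\rm cov}_G\{S_{\cB,h}(x),S_{\cB',h'}(x')\}|\le\frac CT\,\frac{(hh')^{3/2}}{pp'}\Big(\frac{h'}h\Big)^{1/2}.
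\end{equation}
\end{itemize}
\end{proposition}

\section{Estimation of service time distribution}
The accuracy will be expressed through the unique root $h_T\in(0,1)$ of the equation
\begin{equation}\label{eq:hT}
Th^{2(\beta-k)}=V_k(h),\qquad V_k(h):=\int_h^1\frac{\rd u}{u^{2k}p^2(u)}.
\end{equation}
By (\ref{eq:r}), $G^{(k)}(x_0)={\bf1}(k=0)+r^{(k+1)}(x_0)$, so it suffices to estimate $r^{(k+1)}(x_0)$.

\subsection{Estimator construction}
{\em Pilot estimates.} Pick $a_0\in\cA\cap W$, and let the subscript $\circ$ stand for $\cB=\{a_0\}$. Let $\tilde\rho$ minimize $|\rP\{{\rm Poisson}(\rho)\le a_0\}-\bar Y_\circ|$ subject to $(\rho,0)\in\Theta$. Let $\tilde r(x)$ minimize $|\Psi_\circ(\tilde\rho,r)-\hat C_\circ(x)|$ subject to $(\tilde\rho,r)\in\Theta$.

\medskip\noindent
{\em Second differences.} Given $x$ and $h$, write $r_0=r(x)$, $r_\pm=r(x\pm h)$, $\Delta_+=r_+-r_0$ and $\Delta_-=r_0-r_-$. Square brackets will denote divided differences of $\Psi_\cB(\rho,\cdot)$. By their definition,
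\begin{align}
\Delta_\pm&=\pm\frac{C_\circ(x\pm h)-C_\circ(x)}{\Psi_\circ[r_0,r_\pm]},\label{eq:first}\\
\nabla_h^2r(x)&=\frac{\nabla_h^2C_\cB(x)-\Psi_\cB[r_-,r_0,r_+]\,\Delta_+(\Delta_++\Delta_-)}{\Psi_\cB[r_-,r_0]}.\label{eq:second}
\end{align}
Define $\tilde\Delta_\pm$ by substituting $\hat C_\circ,\tilde\rho,\tilde r$ in (\ref{eq:first}) and projecting on $[-h,h]$. Next, choose an $\eps(h)$--separated set $\cB_h\subseteq\cA\cap W$ of the maximal size $N(\eps(h))$. Define $\hat\nabla_h(x)$ as the right hand side of (\ref{eq:second}) with $\cB=\cB_h$, with $S_{\cB_h,h}(x)$ in place of $\nabla_h^2C_\cB(x)$, and with $\tilde\rho,\tilde r,\tilde\Delta_\pm$ in place of $\rho,r,\Delta_\pm$.

\medskip\noindent
{\em Summation over scales.} Let $x_*$ be a grid point closest to $x_0$. For $\delta\le h\le h_0$ let $\cD_hF$ be the $(k+1)$st derivative at $x_0$ of the polynomial of degree at most $\ell$ that interpolates $F$ at $x_*+lh$, $l=0,\dots,\ell$. Its coefficients are $O(h^{-k-1})$, and Taylor's formula gives
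\begin{equation}\label{eq:bias}
|\cD_hr-r^{(k+1)}(x_0)|\le Ch^{\beta-k}.
\end{equation}
The functional $\cD_h-\cD_{2h}$ vanishes on affine functions. Summing by parts twice, we can write
\[
(\cD_h-\cD_{2h})F=h^{-k-1}\sum_{l=1}^{2\ell-1}w_l(h)\nabla_h^2F(x_*+lh),\qquad|w_l(h)|\le C.
\]
Among the scales $\delta,2\delta,4\delta,\dots$ let $H$ be the largest one not exceeding $h_0$, and let $h_*$ be the smallest one not less than $h_T$. With $h$ running over these scales, the estimator is
\begin{equation}\label{eq:est}
\hat G_k={\bf1}(k=0)+\hat\cD,\qquad
\hat\cD=\cD_H\tilde r+\sum_{h_*\le h<H}h^{-k-1}\sum_{l=1}^{2\ell-1}w_l(h)\hat\nabla_h(x_*+lh).
\end{equation}

\subsection{Bounds on the minimax risk}
\begin{theorem}\label{th:up}
Let $\beta\geq1$ and $0\le k<\beta$. For all $\lambda\ge1$, $T\ge T_0$, $\delta\le\delta_0$ and every $\cA$ that meets $W$,
\[
\cR_k[\hat G_k;\sG]\le C(\delta\vee h_T)^{\beta-k}.
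\]
\end{theorem}

\begin{theorem}\label{th:low}
If, in addition, Assumption~\ref{as:1} holds and $\sG$ has an interior point, then
\[
\cR_k^*[\sG]\ge c(\delta\vee h_T)^{\beta-k}.
\]
\end{theorem}

Theorem~\ref{th:low} rests on the following inequality. Fix a $C^\infty$ function $\phi_*$, supported in $(-1,1)$ and equal to $x^{k+1}/(k+1)!$ on $[-\frac12,\frac12]$.

\begin{proposition}\label{pr:tv}
Let Assumption~\ref{as:1} hold, and let $G_0$ be an interior point. Let $\{h_j\}\subset(0,h_0]$ be a finite geometric progression with ratio $2$, and let
\[
\phi(x)=\sum_jb_j\phi_*\Big(\frac{x-x_0}{h_j}\Big),\qquad\sum_j|b_j|h_j^{-\beta-1}\le c_*,
\]
where $c_*$ is a small enough constant. Then $G_1=G_0+\phi'\in\sG$, and the total variation distance between the laws of $Y^n$ under $G_0$ and $G_1$ satisfies
\begin{equation}\label{eq:tv}
{\rm TV}^2\le CT\sum_j\Big[\frac{b_jp(h_j)}{h_j^{3/2}}\Big]^2 .
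\end{equation}
\end{proposition}

\begin{corollary}\label{co:1}
Under the conditions of Theorem~\ref{th:low} the following statements hold.
\begin{itemize}
\item[{\rm(i)}] $\cR_0^*[\sG]$ is of the order (\ref{eq:main}).
\item[{\rm(ii)}] If $|\cA|=m$, then
\[
\cR_0^*[\sG]\gtrsim\delta^\beta+T^{-1/2}\big[1+m^{-2}\log(\lambda\wedge T)\big]^{1/2}.
\]
For $m\le\sqrt\lambda$ this order is attained by an arithmetic progression in $W$ with step $\lfloor\sqrt\lambda/m\rfloor$.
\item[{\rm(iii)}] Let $\beta>1$. For the density,
\[
\cR_1^*[\sG]\asymp\delta^{\beta-1}+
\begin{cases}
T^{-(\beta-1)/(2\beta-1)},&\cA=\bZ_+,\\[1mm]
T^{-(\beta-1)/(2\beta)}\wedge(\lambda/T)^{(\beta-1)/(2\beta-1)},&|\cA|=1.
\end{cases}
\]
\end{itemize}
\end{corollary}

\begin{remark}\mbox{}
\begin{itemize}
\item[{\rm(i)}] Let $\delta^\beta\le T^{-1/2}$. By Corollary~\ref{co:1}(ii), the smallest number of thresholds that gives the rate $T^{-1/2}$ is of the order $[\log(2(\lambda\wedge T))]^{1/2}$.
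\item[{\rm(ii)}] On the class $\sG$, a single threshold already gives an absolute error $o(T^{-\beta/(2\beta+2)})$ when $\delta=o(T^{-1/(2\beta+2)})$. This does not conflict with the Gaussian lower bound of Goldenshluger (2015). That bound uses spectral densities with a peak of fixed height at a frequency tending to infinity, whereas the spectral density of $r$ never exceeds $4/\omega^2$.
\item[{\rm(iii)}] Threshold sets that lie entirely in the tails of $X(t)$ are not covered. Thus scheme (iii) is included for bounded load only.
\end{itemize}
\end{remark}

\section{Estimation of covariance function derivatives}
\subsection{Problem formulation}
Now let $X$ be a centered stationary Gaussian process with covariance function $r$, $r(0)=1$, and spectral density $f(\omega)=\int r(t)e^{\ri\omega t}\rd t$. Let $W=[-B/2,B/2]$, and let $\cA\subseteq\bR$ meet $W$. The observation $Y^n$ is defined as before. Thus $\cA=\{0\}$ gives the signs of $X(t_i)$, and $\cA=\bR$ gives their exact values. We estimate $r^{(k+1)}(x_0)$ under absolute loss.

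\begin{definition}
Let $0<\alpha\le1\le\beta$. The class $\sC_\alpha$ consists of the continuous covariance functions $r\in C^2(0,\infty)$ with $r(0)=1$ such that
\begin{itemize}
\item[{\rm(i)}] $f(\omega)\ge K^{-1}(1+|\omega|)^{-1-\alpha}$ for all $\omega$;
\item[{\rm(ii)}] $|r^{(j)}(t)|\le Kt^{\alpha-j}$ for $0<t\le1$, $j=1,2$, and $|r^{(j)}(t)|\le Kt^{-2}$ for $t\ge1$, $j=0,1,2$;
\item[{\rm(iii)}] $r'\in\sH_\beta(L,I)$.
\end{itemize}
An interior point is a function that meets these conditions with $K/2$ and $L/2$ in place of $K$ and $L$.
\end{definition}
For large $K$ and $L$ the function $\exp\{-|t|^\alpha\}$ is an interior point.

\subsection{Estimator and bounds on the minimax risk}
Here $\eps$--separated means at least $\eps$ apart. The definitions (\ref{eq:p}) and (\ref{eq:hT}) become
\begin{equation}\label{eq:gauss}
\eps(h)=h^{\alpha/2},\qquad p(h)=\eps(h)N(\eps(h)),\qquad V_k(h)=\int_h^1\frac{u^{2\alpha-2-2k}}{p^2(u)}\rd u,
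\end{equation}
and $h_T$ again solves $Th^{2(\beta-k)}=V_k(h)$. The estimator is $\hat\cD$ of (\ref{eq:est}), with three changes. There is no parameter $\rho$. The set $\Theta$ is $[-1+\kappa,1-\kappa]$, where $\kappa>0$ is a constant such that $|r(x)|\le1-\kappa$ for $x\ge x_0/2$; it exists by condition (i). Finally, $\tilde\Delta_\pm$ is projected on $[-Ch,Ch]$, where $C$ bounds $|r'|$ on $[x_0/2,\infty)$.

\begin{theorem}\label{th:gauss}
Let $0<\alpha\le1\le\beta$, $0\le k<\beta$, $T\ge T_0$ and $\delta\le\delta_0$. Then $\cR_k[\hat\cD;\sC_\alpha]\le C(\delta\vee h_T)^{\beta-k}$. If Assumption~\ref{as:1} holds and $\sC_\alpha$ has an interior point, then
\[
\cR_k^*[\sC_\alpha]\asymp(\delta\vee h_T)^{\beta-k}.
\]
\end{theorem}

\begin{corollary}\label{co:2}
Put $\gamma=2k+1-2\alpha$ if $\cA=\bR$, and $\gamma=2k+1-\alpha$ if $\cA=\{0\}$. Under the conditions of Theorem~\ref{th:gauss},
\[
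\cR_k^*[\sC_\alpha]\asymp\delta^{\beta-k}+
\begin{cases}
T^{-(\beta-k)/(2\beta-2k+\gamma)},&\gamma>0,\\
(\log T/T)^{1/2},&\gamma=0,\\
T^{-1/2},&\gamma<0.
\end{cases}
\]
\end{corollary}
Thus clipping acts on the rates as the replacement of $\alpha$ by $\alpha/2$. For $\cA=\{0\}$ we have $\Psi_\circ(r)=\frac14+\frac1{2\pi}\arcsin r$, and our estimator uses only pairwise sign agreements and the arcsine law. No other use of the signs can improve the rate.

\section{Proofs}
\subsection{Conventions}
The two models are treated together. In the queue $\alpha=1$ and $Z=(X-\rho)/\sqrt\lambda$; in the Gaussian model $\lambda=\infty$ and $Z=X$. Whenever we work with $Z$, the thresholds and $W$ are transformed in the same way, so that $W$ has length $B$ and contains zero. We prove Propositions~\ref{pr:link}--\ref{pr:tv} in both models, {\em with the exponent $3/2$ in (\ref{eq:cov}) and (\ref{eq:tv}) replaced by $\alpha+1/2$}. In the Gaussian version of Proposition~\ref{pr:tv} the function $\phi(|t|)$ is added to an interior point of $\sC_\alpha$.

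Keeping every $j$th point of an $\eps$--separated set shows that $N(\eps)\le jN(j\eps)$. Also $N$ is non--increasing, and $1\le N(\eps)\le1+B/\eps$. Hence for $0<u\le h\le1$
\begin{equation}\label{eq:pp}
\tfrac12p(u)\le p(h)\le(h/u)^{\alpha/2}p(u),\qquad h^{\alpha/2}\le p(h)\le1+B.
\end{equation}
In both models the covariance function $r$ of $Z$ and its spectral density $f$ satisfy
\begin{equation}\label{eq:rr}
f(\omega)\gtrsim(1+|\omega|)^{-1-\alpha},\quad
|r^{(j)}(t)|\lesssim(|t|\wedge1)^{\alpha-j}\ \ (j=1,2),\quad
\int_1^\infty(|r|+|r'|+|r''|)\lesssim1,
\end{equation}
and $|r|$ has a decreasing majorant on $\bR_+$ with integral at most $C$. For the queue only the first inequality needs proof. There $f(\omega)=2\omega^{-2}\rE_G[1-\cos\omega\sigma]$, and $\rP_G\{\sigma\le2\sqrt K\}\ge\frac34$. For small $c$, the set of $t\in[0,2\sqrt K]$ with $1-\cos\omega t\le c(1\wedge\omega^2)$ has length at most $1/(4K)$, and so has probability at most $\frac14$. Therefore $f(\omega)\ge c(1\wedge\omega^{-2})$.

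\subsection{Proof of Proposition~\ref{pr:link}}
Write $Y_\cB=\psi(X)$, and let $\Delta_1,\Delta_2$ be the forward differences in the two arguments of $\psi(U+V)\psi(U+V')$. Differentiation with respect to the mean of a Poisson variable acts as a forward difference. Hence, under the expectation, $\partial/\partial r$ acts as $\lambda\Delta_1\Delta_2$, and $\partial/\partial(\rho/\sqrt\lambda)$ acts as $\sqrt\lambda(\Delta_1+\Delta_2)$.

We have $\rE V\in[\kappa\lambda,\sqrt K\lambda]$. The $j$th difference of the probability function of $V$ has $\ell_1$--norm at most $C_j\lambda^{-j/2}$. For $j=1$ this follows from unimodality, and for general $j$ by splitting $V$ into $j$ independent summands. Conditioning on $U$ and summing by parts gives the upper bounds.

Next, $\partial_r\Psi_\cB$ is the average over $a,a'\in\cB$ of $\lambda\rP\{U+V=a,\,U+V'=a'\}$. With probability at least $\frac34$ we have $|U-\rE U|\le2\sqrt\rho$, and then $a-U$ and $a'-U$ are within $C\sqrt\lambda$ of $\rE V$. If $\lambda$ exceeds a large constant, Stirling's formula shows that $V$ takes each such value with probability at least $c/\sqrt\lambda$. For the remaining $\lambda$ the numbers $a,a',\rho$ are bounded, and the event $U=0$ suffices. The last claim is proved in the same way.

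In the Gaussian model $\partial_r\Psi_\cB$ is the average of the bivariate normal density with correlation $r$ over the points $(a,a')$ [Plackett (1954)]. The claims follow because $|r|\le1-\kappa$ and $|a|,|a'|\le B$. \epr

\subsection{Proof of Proposition~\ref{pr:cov}}
$1^0$. {\em Fourier representation.} Let $\Omega=\bR/2\pi\sqrt\lambda\,\bZ$, let $|\eta|$ be the distance from $\eta\in\Omega$ to zero, and let $\br\eta=1+|\eta|$. Put
\[
\theta=-1+\ri\eta,\qquad\zeta=\sqrt\lambda(e^{\theta/\sqrt\lambda}-1),\qquad\mu(\eta)=|\cB|^{-1}\sum_{a\in\cB}e^{-\theta a}.
\]
In the Gaussian model $\Omega=\bR$ and $\zeta=\theta$. In both cases $|\zeta|\asymp\br\eta$, $|\mu|\le e^B$, and
\begin{equation}\label{eq:four}
Y_\cB(t)=-\frac1{2\pi}\int_\Omega\frac{\mu(\eta)}\zeta e^{\theta Z(t)}\rd\eta .
\end{equation}
For the queue, expand $1/\zeta$ in a geometric series. In the Gaussian model (\ref{eq:four}) is Fourier inversion, understood with a factor $e^{-\epsilon\eta^2}$ and $\epsilon\to0$. The integrals for moments below converge absolutely, so this factor can be dropped.

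The mean value theorem of Montgomery and Vaughan (1974) states that $\int_{-A}^A|\sum z_ae^{\ri\eta a}|^2\rd\eta\le(2A+2\pi/\eps)\sum|z_a|^2$ if the real numbers $a$ are at least $\eps$ apart. Since $|\eta|\le\pi\sqrt\lambda$, it gives $\int_{|\eta|\le A}|\mu|^2\lesssim p^{-1}(1+Ah^{\alpha/2})$. Summing over dyadic shells,
\[
\int_\Omega\frac{|\mu(\eta)|^2}{1+u^\alpha|\eta|^2}\rd\eta\lesssim p^{-1}(1+h/u)^{\alpha/2}.
\]
Let $\mu'$ correspond to $\cB'$. For $u\le2$ we have $1+u^\alpha|\eta|^2\lesssim(1+u^\alpha|\eta'|^2)\br{\eta+\eta'}^2$. By the Cauchy--Schwarz inequality, for $h'\le u\le2$,
\begin{equation}\label{eq:pair}
\iint\frac{|\mu(\eta)\mu'(\eta')|}{1+u^\alpha|\eta'|^2}e^{-c|\eta+\eta'|^2}\rd\eta\,\rd\eta'\lesssim(pp')^{-1/2}(1+h/u)^{\alpha/4}.
\end{equation}

\medskip\noindent
$2^0$. {\em The four--point transform.} In this proof $t_1,\dots,t_4$ are arbitrary real numbers. If they are distinct, then $\rE\exp\{\sum\theta_jZ(t_j)\}=e^\Lambda$ with
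\begin{equation}\label{eq:Lam}
\Lambda=\Lambda_0(\eta)+\sum_{i<j}r(t_i-t_j)\zeta_i\zeta_je_{ij},\qquad
e_{ij}=\exp\Big\{\lambda^{-1/2}\sum_{t_l\text{ between }t_i,\,t_j}\theta_l\Big\},
\end{equation}
where $\Lambda_0$ does not depend on $t$, and $|e_{ij}|\le1$. In the Gaussian model $e_{ij}=1$. For the queue this is the formula of Goldenshluger (2015, Proposition~1). It follows from Campbell's theorem and the identity $\prod z_j-1=\sum(z_j-1)+\sum_{i<j}(z_i-1)z_{i+1}\cdots z_{j-1}(z_j-1)$. The transform is continuous in $t$, also at ties.

Suppose that the sets $\{t_1,t_3\}$ and $\{t_2,t_4\}$ are at distance at least $x_0/4$. Put
\begin{gather*}
u_1=u_3=|t_1-t_3|\wedge1,\qquad u_2=u_4=|t_2-t_4|\wedge1,\\
Q=|\eta_1+\eta_3|^2+|\eta_2+\eta_4|^2+\sum_{j}u_j^\alpha|\eta_j|^2 .
\end{gather*}
We claim that
\begin{equation}\label{eq:mod}
|e^\Lambda|\le Ce^{-cQ}.
\end{equation}
Let $z_j$ be the jump at $t_j$ of the function $t\mapsto\sqrt\lambda\exp\{\ri\lambda^{-1/2}\sum_{t_l\le t}\eta_l\}$; in the Gaussian model let $z_j=\ri\eta_j$. Then $|z_j|\asymp|\eta_j|$, and $|z_i+z_j|\asymp|\eta_i+\eta_j|$ for neighboring points. Moreover,
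\begin{equation}\label{eq:mod2}
|e^\Lambda|\le Ce^{-c\Sigma},\qquad\Sigma:=\sum_{i,j}z_i\bar z_jr(t_i-t_j)=\frac1{2\pi}\int\Big|\sum_jz_je^{\ri\omega t_j}\Big|^2f(\omega)\rd\omega .
\end{equation}
This is clear in the Gaussian model. For the queue, let $m\le4$ be the number of points $t_j$ in $[\tau,y)$, and let $\varphi$ be the sum of their $\eta_j/\sqrt\lambda$. Campbell's theorem gives
\[
{\rm Re}\,\Lambda=\lambda\iint\Big[\big(e^{-m/\sqrt\lambda}-1+m/\sqrt\lambda\big)-e^{-m/\sqrt\lambda}(1-\cos\varphi)\Big]g(y-\tau)\rd\tau\rd y .
\]
The first term contributes at most $8\rE_G\sigma$. Since $2\lambda(1-\cos\varphi)=|\sum_{t_j\in[\tau,y)}z_j|^2$, the second contributes at most $-e^{-4}\Sigma/2$. This proves (\ref{eq:mod2}).

By (\ref{eq:rr}), every smooth compactly supported $\chi$ satisfies
\[
\Big|\sum_jz_j\chi(t_j)\Big|^2\lesssim\Sigma\int|\widehat\chi(\omega)|^2(1+|\omega|)^{1+\alpha}\rd\omega .
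\]
A bump of width $cu_j$ at $t_j$ gives $u_j^\alpha|\eta_j|^2\lesssim\Sigma$. If $|t_1-t_3|\ge x_0/4$, this also bounds $|\eta_1+\eta_3|^2$. Otherwise $t_1,t_3$ are neighbors, and we take a bump of fixed width equal to one at both. The pair $t_2,t_4$ is treated alike, and (\ref{eq:mod}) follows.

\medskip\noindent
$3^0$. {\em Derivatives.} Write $\partial_j=\partial/\partial t_j$. By (\ref{eq:Lam}),
\[
\partial_3\Lambda=\zeta_3\sum_{j\ne3}r'(t_3-t_j)\zeta_je_{3j}.
\]
The summand $j=1$ is $O(u_3^{\alpha-1}\br{\eta_1})$. The other two add up to $O(\br{\eta_2+\eta_4}+u_4\br{\eta_4})$. This is immediate if $|t_2-t_4|\ge x_0/4$. Otherwise $t_2,t_4$ are neighbors on the same side of $t_3$, the two values of $r'$ differ by $O(u_4)$, and $|\zeta_2e_{32}+\zeta_4e_{34}|\le\sqrt\lambda|e^{(\theta_2+\theta_4)/\sqrt\lambda}-1|\lesssim\br{\eta_2+\eta_4}$. By symmetry, for every $j$,
\[
|\partial_j\Lambda|\lesssim\br{\eta_j}^2u_j^{\alpha-1}(1+Q)^{1/2}\lesssim\br{\eta_j}u_j^{\alpha/2-1}(1+Q).
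\]
For $i\neq j$ we have $|\partial_i\partial_j\Lambda|\lesssim|r''(t_i-t_j)|\br{\eta_i}\br{\eta_j}$. Here $|r''(t_i-t_j)|\lesssim(u_iu_j)^{\alpha/2-1}$, and $|r''(t_3-t_4)|\lesssim1$. Derivatives in three distinct variables vanish. With $\partial_S=\prod_{j\in S}\partial_j$, (\ref{eq:mod}) now yields
\begin{align}
|\partial_Se^\Lambda|&\lesssim e^{-cQ}\prod_{j\in S}\br{\eta_j}u_j^{\alpha/2-1},&&S\subseteq\{1,2,3,4\},\label{eq:D1}\\
|\partial_Se^\Lambda|&\lesssim e^{-cQ}\prod_{j\in S}\br{\eta_j}^2u_j^{\alpha-1},&&S\subseteq\{3,4\}.\label{eq:D2}
\end{align}

\medskip\noindent
$4^0$. {\em Summation over shifts.} For $s\in\delta\bZ$ let
\[
J_1=[0,h],\quad J_2=x+J_1,\quad J_3=[s,s+h'],\quad J_4=x'+J_3.
\]
Consider the product of the increments of $Y_\cB$ over $J_1,J_2$, and the product of the increments of $Y_{\cB'}$ over $J_3,J_4$. Let $\Gamma(s)$ be their covariance and $M(s)$ the expectation of their product. By stationarity, (ii) follows from
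\begin{equation}\label{eq:goal}
\delta\sum_s|\Gamma(s)|\lesssim h^\alpha(h')^{1+\alpha}/(pp').
\end{equation}
As $p,p'\le1+B$, terms of the order $(hh')^2$ are allowed here. Proposition~\ref{pr:link} and (\ref{eq:rr}) give
\begin{equation}\label{eq:mean}
|\nabla_h^2C_\cB(x)|\lesssim h^2.
\end{equation}
So for $|s|\le s_0:=2x_0+1$ we may replace $\Gamma$ by $M$. By (\ref{eq:four}),
\begin{equation}\label{eq:M}
|M(s)|\lesssim\int_{\Omega^4}\frac{|\mu(\eta_1)\mu(\eta_2)\mu'(\eta_3)\mu'(\eta_4)|}{\prod_j\br{\eta_j}}\,|\Box e^\Lambda|\,\rd\eta,
\end{equation}
where $\Box$ is the fourfold difference over $J_1\times\dots\times J_4$. If $|s|>x_0/2$, interchange the labels $1$ and $2$. Then the separation condition of $2^0$ holds on the whole box. Let $D$ be the minimum of $1$, ${\rm dist}(J_1,J_3)$ and ${\rm dist}(J_2,J_4)$.

{\em (a) Let $|s|\le s_0$ and $D\ge h$.} Integrate (\ref{eq:D1}) with $S=\{1,2,3,4\}$ over the box, and apply (\ref{eq:pair}) with $u=D$ to both pairs. This gives $|M(s)|\lesssim(hh')^2D^{2\alpha-4}/(pp')$. These shifts contribute at most $Ch^{2\alpha-1}(h')^2/(pp')$ to (\ref{eq:goal}), which is allowed because $\alpha\le1$.

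{\em (b) Let $D<h$.} There are $O(h/\delta)$ such shifts. Let $u$ be the distance from $J_3$ to the nearer endpoint of $J_1$, and $v$ the distance from $J_4$ to the nearer endpoint of $J_2$, both truncated at $1$. Fix $t_1,t_2$ at endpoints. Then $\int_{J_3}u_3^{\alpha-1}\rd t_3\lesssim\omega(u):=h'(u+h')^{\alpha-1}$, and likewise for $J_4$. We integrate (\ref{eq:D2}) in the variables of $S$, use the triangle inequality in the others, and take the best $S$:
\[
|\Box e^\Lambda|\lesssim\big[1\wedge\omega(u)\br{\eta_3}^2\big]\big[1\wedge\omega(v)\br{\eta_4}^2\big]
e^{-c(|\eta_1+\eta_3|^2+|\eta_2+\eta_4|^2+u^\alpha|\eta_3|^2+v^\alpha|\eta_4|^2)}.
\]
Since $\omega(u)+u^\alpha\gtrsim(u+h')^\alpha$,
\[
\big[1\wedge\omega(u)\br{\eta}^2\big]e^{-cu^\alpha|\eta|^2}\lesssim\frac{\omega(u)\br\eta^2}{1+(u+h')^\alpha|\eta|^2}.
\]
Also $\br{\eta_3}\le\br{\eta_1}\br{\eta_1+\eta_3}$. Hence (\ref{eq:M}) and (\ref{eq:pair}) give
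\[
|M(s)|\lesssim\frac{\varrho^2(u)+\varrho^2(v)}{pp'},\qquad\varrho(u):=\omega(u)\Big(1+\frac h{u+h'}\Big)^{\alpha/4}.
\]
The function $\varrho$ decreases, and for $y<1$ at most $C(y+h')/\delta$ shifts have $u\wedge v\le y$. Thus the contribution to (\ref{eq:goal}), multiplied by $pp'$, is at most a constant times
\[
\int_0^h\varrho^2(y)\rd y\lesssim(h')^{1+\alpha}h^{\alpha/2}\int_0^h(y+h')^{\alpha/2-1}\rd y\lesssim h^\alpha(h')^{1+\alpha}.
\]

{\em (c) Let $|s|>s_0$.} Write $\Lambda=\Lambda^0+\Lambda^\times$, where $\Lambda^\times$ collects the terms $i\le2<j$ of (\ref{eq:Lam}). Then $e^{\Lambda^0}$ is the product of the two--point transforms, and $\Gamma(s)$ satisfies (\ref{eq:M}) with $e^\Lambda$ replaced by
\[
e^\Lambda-e^{\Lambda^0}=\int_0^1\Lambda^\times e^{\Lambda^0+y\Lambda^\times}\rd y.
\]
Now all $u_j=1$. The bound (\ref{eq:mod}) holds for $\Lambda^0$ too (let $|s|\to\infty$), and hence for $\Lambda^0+y\Lambda^\times$. Each term of the fourfold derivative contains $\Lambda^\times$ or one of its derivatives. Therefore
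\[
|\Gamma(s)|\lesssim\int_{J_1\times\dots\times J_4}\sum_{i\le2<j}(|r|+|r'|+|r''|)(t_i-t_j)\,\rd t .
\]
As $s$ varies, $J_3$ and $J_4$ cover almost every point at most $h'/\delta$ times each. By (\ref{eq:rr}) these shifts contribute $O((hh')^2)$. This proves (\ref{eq:goal}) and (ii).

The argument of (c) without differences bounds the covariance of $Y_\cB(0)Y_\cB(x)$ and $Y_\cB(s)Y_\cB(s+x)$ by $C\sum_{i\le2<j}|r(t_i-t_j)|$ for $|s|>s_0$. For such $s$, Proposition~\ref{pr:link} gives $|{\rm cov}\{Y_\cB(0),Y_\cB(s)\}|\lesssim|r(s)|$. For the other $s$ both covariances are at most one. Summation proves (i). \epr

\subsection{Proof of the upper bounds in Theorems~\ref{th:up} and~\ref{th:gauss}}
Let $\|\cdot\|$ be the $L_2(\rP)$--norm. By (\ref{eq:pp}) we have $h_T\le h_0/2$ for $T\ge T_0$, and $V_k(h_T)\gtrsim1$. Hence $h_*\le H$, $h_T^{\beta-k}\gtrsim T^{-1/2}$, and there are $O(\log T)$ scales between $h_*$ and $H$. Put $v_h=h^{\alpha-1/2-k}/p(h)$. Again by (\ref{eq:pp}),
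\begin{equation}\label{eq:sumv}
1\lesssim v^2:=\sum_{h_*\le h\le H}v_h^2\lesssim V_k(h_T)=Th_T^{2(\beta-k)}.
\end{equation}

\noindent
$1^0$. {\em Pilot estimates.} Propositions~\ref{pr:link} and~\ref{pr:cov}(i) imply
\begin{equation}\label{eq:pilot}
\|\tilde\rho-\rho\|/\sqrt\lambda+\|\tilde r(x)-r(x)\|\lesssim T^{-1/2}.
\end{equation}
For the second term in the queueing model, compare $\tilde r(x)$ with the feasible value $r(x)\wedge(\tilde\rho/\lambda-\kappa)$.

Let $E=\hat C_\circ-C_\circ$. A shift of the summation index shows that $\nabla_u^2\hat C_\circ$ differs from $S_{\circ,u}$ by at most $Cu/T$. A single threshold is $\eps(u)$--separated with $p\ge u^{\alpha/2}$, so Proposition~\ref{pr:cov}(ii) gives $\|\nabla_u^2E\|\lesssim(u/T)^{1/2}$. We apply the identity
\[
\frac{E(x+u)-E(x)}u=\frac{E(x+2u)-E(x)}{2u}-\frac{\nabla_u^2E(x+u)}{2u}
\]
for $u=h,2h,\dots,H/2$ and obtain $\|E(x+h)-E(x)\|\lesssim(h/T)^{1/2}$. By Proposition~\ref{pr:link}, the divided differences in (\ref{eq:first}) and (\ref{eq:second}) are bounded Lipschitz functions of $(\rho/\sqrt\lambda,r_-,r_0,r_+)$, and those in the denominators are at least $c$. With (\ref{eq:pilot}) this gives
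\[
\|\tilde\Delta_\pm-\Delta_\pm\|\lesssim(h/T)^{1/2},\qquad|\tilde\Delta_\pm|+|\Delta_\pm|\lesssim h.
\]

\noindent
$2^0$. {\em Linearization.} Let $S=S_{\cB_h,h}(x)$. By (\ref{eq:mean}) and Proposition~\ref{pr:cov}(ii), $\|S\|\lesssim h^2+h^{k+1}v_hT^{-1/2}$. Using (\ref{eq:second}), step $1^0$ and the Cauchy--Schwarz inequality, we find
\[
\hat\nabla_h(x)-\nabla_h^2r(x)=\frac{S-\rE S}{\Psi_{\cB_h}[r_-,r_0]}+R_h(x),\qquad
\rE|R_h(x)|\lesssim\frac{\|S\|+h^{3/2}}{\sqrt T}\lesssim\frac{h^{k+1}v_h}T+\frac{h^{3/2}}{\sqrt T}.
\]

\noindent
$3^0$. {\em Summation.} Replacing the estimates in (\ref{eq:est}) by their targets turns $\hat\cD$ into $\cD_{h_*}r$. The error of $\cD_H\tilde r$ is $O(T^{-1/2})$. After the factor $h^{-k-1}$ is taken out, the linear terms have bounded non--random coefficients. By Proposition~\ref{pr:cov}(ii) the variance of their sum is at most
\[
\frac CT\sum_{h'\le h}v_hv_{h'}(h'/h)^{1/2}\lesssim\frac{v^2}T.
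\]
The remainders contribute at most $CT^{-1}\sum v_h+CT^{-1/2}\sum h^{1/2-k}$. The first sum is $O(v\sqrt{\log T})$. The second is $O(1)$ if $k=0$ and $O(v_{h_*})$ if $k\ge1$. Hence $\rE|\hat\cD-\cD_{h_*}r|\lesssim vT^{-1/2}\lesssim h_T^{\beta-k}$ by (\ref{eq:sumv}). It remains to use (\ref{eq:bias}) and $h_*\le2(\delta\vee h_T)$. \epr

\subsection{Proof of Proposition~\ref{pr:tv}}
$0^0$. {\em The path of alternatives.} For $\vartheta\in[0,1]$ add $\vartheta\phi(|t|)$ to the covariance function of the interior point, and let $\rP_\vartheta$ be the corresponding law. The uniform norms of $\phi,\phi',\phi''$ and the H\"older constant of $\phi'$ are $O(c_*)$, and $|\widehat\phi(\omega)|\lesssim c_*(1+|\omega|)^{-1-\alpha}$. In the queue the new density is $g_0+\vartheta\phi''$. It has the same mass and mean as $g_0$, and its second moment differs by $2\vartheta\int\phi$. So for small $c_*$ the path stays in the class, and in the queue the density stays above $1/(2K)$ on $I$. It suffices to bound $\frac{\rd}{\rd\vartheta}\rP_\vartheta(E)$ for an event $E$ determined by $Y^n$.

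\medskip\noindent
$1^0$. {\em Localization.} Take a smooth $\chi$ supported in $[d_0/8,7d_0/8]$ with $\sum_{i\in\bZ}\chi(\tau-id_0/2)=1$. Let
\[
D_i=id_0/2+[0,d_0),\qquad D_i'=x_0+D_i,\qquad F_i(\tau,y)=\chi(\tau-id_0/2)\phi(y-\tau).
\]
Then $F_i$ is supported inside $D_i\times D_i'$, and $\sum_iF_i=\phi(y-\tau)$. Only the $O(T)$ indices for which the convex hull of $D_i\cup D_i'$ meets $[0,T]$ will matter. We split them into residue classes modulo a fixed even integer exceeding $8x_0/d_0$. Within a class these convex hulls are disjoint.

A {\em cell} is a dyadic subinterval $J$ of some $D_i$ or $D_i'$. Let $t_J$ be its left endpoint and ${\sf h}_J$ its Haar function, normalized in $L_2$. The smooth function $f_i=\partial_\tau\partial_yF_i$ integrates to zero in each variable. Therefore
\[
f_i(\tau,y)=\sum_{J\subseteq D_i,\,J'\subseteq D_i'}f_{J,J'}{\sf h}_J(\tau){\sf h}_{J'}(y),
\]
and the series converges absolutely and uniformly.

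For each class we shall construct $Z$ together with random variables $\xi_J$, in such a way that $\frac{\rd}{\rd\vartheta}\rP_\vartheta(E)$ is a sum over the classes of constant multiples of
\begin{equation}\label{eq:score}
\Xi=\sum_i\ \sum_{J\subseteq D_i,\,J'\subseteq D_i'}f_{J,J'}\,\rE[{\bf1}_E\,\xi_J\xi_{J'}].
\end{equation}
The construction uses a $\sigma$--field $\cF$, independent fair signs $s_J$ independent of $\cF$, and variables $U_J$. Let $\cF_J$ be generated by $\cF$ and the signs of the cells that strictly contain $J$. The following properties will hold; in (C) and (D), $J\subseteq D_i$ and $J'\subseteq D_i'$.
\begin{itemize}
\item[(A)] $s_J\xi_J$, $Z(t_J)$ and $U_J$ are $\cF_J$--measurable, and $|Z(t)-Z(t_J)|\le U_J$ on $J$.
\item[(B)] Reversing $s_J$ changes $Z$ only on $J$.
\item[(C)] $Z(t_J)=V+R$ and $Z(t_{J'})=V'+R'$, where $V,V'$ are independent of each other and of $(R,R',U_J,U_{J'},\xi_J,\xi_{J'})$. Each of $V,V'$ is either normal with variance $\asymp1$, or $\lambda^{-1/2}$ times a Poisson variable with mean $\asymp\lambda$.
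\item[(D)] With $\eps=\eps(|J|)$ and $\eps'=\eps(|J'|)$,
\[
\rE\big[\xi_J^2\xi_{J'}^2(1+U_J/\eps)(1+U_{J'}/\eps')\big]\lesssim(|J||J'|)^{1-\alpha}.
\]
\end{itemize}

\noindent
$2^0$. {\em Construction for the queue.} We use two standard formulas for a Poisson process $\Pi$ with finite intensity $\nu$ and a bounded functional $\Phi$ [Last and Penrose (2017, Chapters 4 and 19)]. The Mecke formula reads $\rE[\Phi(\Pi)\sum_{z\in\Pi}f(z)]=\int f(z)\rE\Phi(\Pi\cup\{z\})\nu(\rd z)$. The derivative of $\rE\Phi(\Pi)$ in the direction of a signed measure $\dot\nu$ with bounded density relative to $\nu$ is $\int\rE[\Phi(\Pi\cup\{z\})-\Phi(\Pi)]\dot\nu(\rd z)$. They apply because the customers present in a bounded time interval have finite intensity. Since $\phi''(y-\tau)=-\sum f_i$ and $\iint f_i=0$,
\[
\frac{\rd}{\rd\vartheta}\rP_\vartheta(E)=-\sum_i\lambda\iint f_i(\tau,y)\,\rE\,{\bf1}_E(\Pi\cup\{(\tau,y)\})\,\rd\tau\rd y .
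\]
Fix a class. Decompose $\Pi$ into independent Poisson processes $\Pi_i$, with constant intensity $\lambda/(2K)$ on $D_i\times D_i'$, and a remainder $\Pi'$. By the Mecke formula for $\Pi_i$, the $i$th term above equals $-2K\,\rE[{\bf1}_E\sum_{\Pi_i}f_i]$.

Given the number $M_i$ of points of $\Pi_i$, their arrival epochs $\tau_m$ and departure epochs $y_m$ are independent uniform samples. Permuting the departures preserves both this law and the path $X$. We may therefore replace $\sum_mf_i(\tau_m,y_m)$ by $M_i^{-1}\sum_{m,m'}f_i(\tau_m,y_{m'})$. This gives (\ref{eq:score}) with
\[
\xi_J=M_i^{-1/2}\sum_m{\sf h}_J(\tau_m),\qquad\xi_{J'}=M_i^{-1/2}\sum_m{\sf h}_{J'}(y_m),
\]
both set to zero if $M_i=0$.

Next we generate the arrival epochs in $D_i$ from an auxiliary uniform sample of size $M_i$; the departures in $D_i'$ are generated independently in the same way. To each cell $J$ assign a source cell $J^\circ$ of the same length, recursively. The source of $D_i$ is $D_i$. The two halves of $J$ have as sources the two halves of $J^\circ$, in the same order if $s_J=1$ and in the opposite order if $s_J=-1$. For fixed signs this defines, up to null sets, a measure preserving bijection of $D_i$ that takes each $J^\circ$ to $J$. We let the $\tau_m$ be the images of the auxiliary points. Let $\cF$ be generated by $\Pi'$ and all auxiliary samples. The cell $J^\circ$ is $\cF_J$--measurable, and hence so are $s_J\xi_J$ and $Z(t_J)$. Reversing $s_J$ only moves epochs within $J$, which gives (B).

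Let $M(J)$ count the epochs of $\Pi_i$ in $J$. It is Poisson with mean $\lambda_0|J|$, where $\lambda_0=\lambda d_0/(2K)$. Let $X'$ be the queue formed by $\Pi'$, and let $j_0\ge0$ be minimal with $\lambda2^{-j_0}|J|\le1$. Write $\max_j$ for the maximum over cells $\tilde J\subseteq J$ of length $2^{-j}|J|$, and $\tilde J^\pm$ for the halves of $\tilde J$. Put $U_J=U_J^{(1)}+U_J^{(2)}$, where
\begin{align*}
\sqrt\lambda\,U_J^{(1)}&=\sup_{t\in J}|X'(t)-X'(t_J)\pm\lambda_0(t-t_J)|,\\
\sqrt\lambda\,U_J^{(2)}&=\big|M(J)-\lambda_0|J|\big|+\sum_{j<j_0}{\max}_j|M(\tilde J^-)-M(\tilde J^+)|+{\max}_{j_0}M(\tilde J),
\end{align*}
with the sign $+$ in $D_i$ and $-$ in $D_i'$. Comparing the counting function of the epochs with its successive dyadic linear interpolants shows that $|Z(t)-Z(t_J)|\le U_J$ on $J$. The maxima can be computed from the auxiliary points in $J^\circ$, so (A) holds.

The process in $U_J^{(1)}$ is a difference of two compensated Poisson processes with rates at most $\lambda$. For fixed $q>2$, the $j$th maximum in $U_J^{(2)}$, $j<j_0$, has $L_q$--norm $O(2^{j/q}(\lambda2^{-j}|J|)^{1/2})$, and the last one has norm $O(2^{j_0/q})$. With Doob's inequality we get
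\begin{equation}\label{eq:U}
\|U_J^{(1)}\|_q+\|U_J^{(2)}\|_q\le C_q\,\eps(|J|).
\end{equation}
For (D), use $1+U_J/\eps\le(1+U_J^{(1)}/\eps)(1+U_J^{(2)}/\eps)$. The first factors for $J$ and $J'$ are independent of $\Pi_i$, and their product has bounded mean. Arrivals and departures are independent given $M_i$. So it is enough to show that
\[
\big\|\rE[\xi_J^2(1+U_J^{(2)}/\eps)\mid M_i]\big\|_2\le C,\qquad\text{where }\ \xi_J^2=\frac{[M(J^-)-M(J^+)]^2}{|J|M_i}.
\]
If $\lambda|J|>1$, this follows from H\"older's inequality, (\ref{eq:U}) and $\|{\bf1}(M_i>0)/M_i\|_q\le C_q/\lambda$. If $\lambda|J|\le1$, the variable is at most $CM(J)^3/(|J|M_i)$. Given $M_i$, the count $M(J)$ is binomial with mean $M_i|J|/d_0$. The conditional expectation is thus at most $C[1+(M_i/\lambda)^2]$, which suffices.

For (C), let $\sqrt\lambda V$ count the customers in $(D_i-x_0/2)\times(D_i+x_0/2)$, and let $\sqrt\lambda V'$ count those in $(D_i'-x_0/2)\times(D_i'+x_0/2)$. They belong to $\Pi'$, and their service times lie in $I$. The former are present throughout $D_i$ and absent on $D_i'$; for the latter it is the other way round. Hence they do not enter $U_J$, $U_{J'}$, $\xi_J$ or $\xi_{J'}$, and (C) follows.

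\medskip\noindent
$3^0$. {\em Construction for the Gaussian model.} Let ${\sf e}_J(t)=\int_{-\infty}^t{\sf h}_J$. If $|J|=u$, then $|\widehat{\sf e}_J(\omega)|\lesssim u^{3/2}(1+u|\omega|)^{-2}$. Within a class the cells of length $u$ belong to two regular partitions of $\bR$. Let $\nu$ be a finitely supported signed measure. We periodize in $\omega$ with period $2\pi/u$, and apply Parseval's identity and the Cauchy--Schwarz inequality with the summable weights $(1+u|\omega|)^{-3/2}$. This gives
\[
\sum_{|J|=u}\Big(\int{\sf e}_J\rd\nu\Big)^2\lesssim u^2\int|\widehat\nu(\omega)|^2(1+u|\omega|)^{-5/2}\rd\omega .
\]
Multiply by $u^{\alpha-1}$, sum over dyadic $u$, and use (\ref{eq:rr}):
\[
\sum_J|J|^{\alpha-1}\Big(\int{\sf e}_J\rd\nu\Big)^2\lesssim\int|\widehat\nu(\omega)|^2(1+|\omega|)^{-1-\alpha}\rd\omega\lesssim{\rm var}\int Z\rd\nu .
\]
Hence for a small constant $c_1$ we can write
\[
Z=Z'+c_1\sum_J|J|^{(\alpha-1)/2}\gamma_J{\sf e}_J,
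\]
where the $\gamma_J$ are independent standard normal variables and $Z'$ is an independent continuous Gaussian process. Put $\xi_J=|J|^{(1-\alpha)/2}\gamma_J$. Let $\Phi$ be a smooth compactly supported function of $Z(t_1),\dots,Z(t_n)$. Gaussian interpolation and integration by parts give
\[
\frac{\rd}{\rd\vartheta}\rE_\vartheta\Phi=\sum_i\sum_{m,m'}F_i(t_m,t_{m'})\rE\,\partial_m\partial_{m'}\Phi,\qquad
\sum_{m,m'}{\sf e}_J(t_m){\sf e}_{J'}(t_{m'})\rE\,\partial_m\partial_{m'}\Phi=c_1^{-2}\rE[\Phi\,\xi_J\xi_{J'}].
\]
Since $F_i=\sum f_{J,J'}{\sf e}_J\otimes{\sf e}_{J'}$, we obtain the representation (\ref{eq:score}) with $\Phi$ in place of ${\bf1}_E$. Both sides integrate $\Phi$ against finite signed measures, because the normal law is non--degenerate and $\sum f_{J,J'}\xi_J\xi_{J'}$ converges in $L_2$. So the identity extends to indicators.

Let $s_J={\rm sign}\,\gamma_J$, and let $\cF$ be generated by $Z'$ and all $|\gamma_J|$. Let $Z_J$ be the part of the series that comes from the cells $\tilde J\subseteq J$, and put
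\[
U_J={\rm osc}_J(Z-Z_J)+B_J,\qquad B_J=c_1\sum_{j\ge0}(2^{-j}|J|)^{\alpha/2}{\max}_j|\gamma_{\tilde J}| .
\]
As $|Z_J|\le B_J$ and $Z_J(t_J)=0$, properties (A) and (B) hold. We have $U_J\le{\rm osc}_JZ+3B_J$ and $\rE[Z(t)-Z(s)]^2\lesssim|t-s|^\alpha$. Dyadic chaining gives $\|U_J\|_q\le C_q|J|^{\alpha/2}$, and (D) follows by H\"older's inequality.

Finally, fix $i$ and take smooth bumps $\chi_1,\chi_2$ of fixed shape, with $\chi_1=1$, $\chi_2=0$ on $D_i$ and $\chi_1=0$, $\chi_2=1$ on $D_i'$. By (\ref{eq:rr}), $(\int\chi_j\rd\nu)^2\lesssim{\rm var}\int Z\rd\nu$. If $c_1$ is small enough, we can therefore split off from $Z'$ an independent summand $V\chi_1+V'\chi_2$ with independent ${\cal N}(0,c_1^2)$ coefficients. It does not affect $U_J$ or $U_{J'}$, and (C) follows.

\medskip\noindent
$4^0$. {\em Only cells near a threshold contribute.} Call $J$ {\em critical} if ${\rm dist}(Z(t_J),\cA)\le U_J$. This event belongs to $\cF_J$. If $J$ is not critical, then by (A) and (B) reversing $s_J$ leaves $Y^n$ unchanged. The reversal preserves probability, changes the sign of $\xi_J$, and does not affect the variables attached to $J'$. The same is true with $J$ and $J'$ interchanged. Thus
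\[
\rE[{\bf1}_E\,\xi_J\xi_{J'}]=\rE[{\bf1}_E\,\xi_J^*\xi_{J'}^*],\qquad\xi_J^*:=\xi_J{\bf1}(J\text{ is critical}).
\]
The products $\xi_J^*\xi_{J'}^*$ are orthogonal. Indeed, take two different pairs, say with $J\ne\tilde J$ and $|J|\le|\tilde J|$. By (A), $\xi_J^*$ is odd in $s_J$, while the other three factors do not depend on $s_J$. Consequently
\begin{equation}\label{eq:Xi}
\Xi^2\le\sum_i\sum_{J,J'}f_{J,J'}^2\,\rE(\xi_J^*\xi_{J'}^*)^2 .
\end{equation}

For $V$ as in (C), $\lambda^{-1/2}\le\eps\le1$ and non--random $z\in\bR$, $U\ge0$,
\begin{equation}\label{eq:anti}
\rP\{{\rm dist}(V+z,\cA)\le U\}\lesssim(\eps+U)N(\eps).
\end{equation}
To see this we may assume $U<1$. Tile the line by translates of $W$. By Assumption~\ref{as:1}, the points of a tile within distance $U$ of $\cA$ are covered by $3KN(\eps)$ intervals of length $2(\eps+U)$. The density of $V+z$ (in the lattice case, $\sqrt\lambda$ times its probability function) is bounded and unimodal, so its suprema over the tiles have a bounded sum. This proves (\ref{eq:anti}). Properties (C) and (D) now give
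\begin{equation}\label{eq:q}
\rE(\xi_J^*\xi_{J'}^*)^2\lesssim q(|J|)q(|J'|),\qquad q(u):=u^{1-\alpha}p(u).
\end{equation}

\noindent
$5^0$. {\em Haar coefficients.} Let $F$ be a smooth function of one variable supported inside $D_i$. Put $P_uF=(\int F'{\sf h}_J)_{|J|=u}\in\ell_2$ and $\|F\|_h^2=\|F\|_2^2+h^2\|F'\|_2^2+h^4\|F''\|_2^2$. Poincar\'e's inequality gives $\|P_uF\|\le u\|F''\|_2$. On the other hand, $\int F'{\sf h}_J$ is $u^{-1/2}$ times a second difference of $F$ with step $u/2$, up to sign. For $u\ge h$ the squares of $F$ on a grid of step $u/2$ add up to at most $Ch^{-1}\|F\|_h^2$. Hence
\[
\|P_uF\|\lesssim h^{-1}e(u/h)\|F\|_h,\qquad e(t):=t\wedge t^{-1/2}.
\]
Operator norms multiply under Hilbert tensor products, and the tensor $\|\cdot\|_h$--norm of $\chi(\tau-id_0/2)\phi_*((y-\tau-x_0)/h)$ is $O(h^{1/2})$. Therefore
\[
\Big(\sum_{|J|=u,\,|J'|=u'}f_{J,J'}^2\Big)^{1/2}\lesssim\sum_j|b_j|h_j^{-3/2}e(u/h_j)e(u'/h_j).
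\]
By (\ref{eq:pp}), $e(u/h)\sqrt{q(u)}\lesssim\bar e(u/h)\sqrt{q(h)}$ with $\bar e(t)=t\wedge t^{-\alpha/4}$. Sums of $\bar e$ along geometric progressions with ratio $2$ are bounded. The Cauchy--Schwarz inequality in $j$, followed by summation over $u$ and $u'$, yields for each $i$
\[
\sum_{J,J'}f_{J,J'}^2q(|J|)q(|J'|)\lesssim\sum_jb_j^2h_j^{-3}q^2(h_j)=\sum_j\Big[\frac{b_jp(h_j)}{h_j^{\alpha+1/2}}\Big]^2 .
\]
There are $O(T)$ indices $i$ and $O(1)$ classes. Combining the last bound with (\ref{eq:Xi}) and (\ref{eq:q}), and integrating over $\vartheta$, completes the proof. \epr

\subsection{Proof of the lower bounds in Theorems~\ref{th:low} and~\ref{th:gauss}}
If two members of the class have targets at distance $\Delta$, then the minimax absolute error is at least $\frac12\Delta(1-{\rm TV})$. We use two such pairs, each containing the interior point.

\medskip\noindent
$1^0$. {\em The term $h_T^{\beta-k}$.} Let $h_j$ run over the numbers $h_T,2h_T,4h_T,\dots$ that do not exceed $h_0$. Put $v_j=h_j^{\alpha-1/2-k}/p(h_j)$ and $v^2=\sum v_j^2$. By (\ref{eq:pp}), $v^2\asymp V_k(h_T)=Th_T^{2(\beta-k)}$. In Proposition~\ref{pr:tv} take
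\[
b_j=c_2h_T^{\beta-k}h_j^{k+1}v_j^2/v^2 .
\]
Then
\[
\phi^{(k+1)}(x_0)=\sum_jb_jh_j^{-k-1}=c_2h_T^{\beta-k},\qquad
\sum_jb_jh_j^{-\beta-1}\le c_2,\qquad
{\rm TV}^2\le Cc_2^2\,\frac{Th_T^{2(\beta-k)}}{v^2}\lesssim c_2^2 .
\]
For small $c_2$ the risk is at least $c_2h_T^{\beta-k}/4$.

\medskip\noindent
$2^0$. {\em The term $\delta^{\beta-k}$.} Take $\phi(x)=c_2\delta^{\beta+1}\phi_*((x-x_*)/\delta)$. As in step $0^0$ of the preceding proof, the perturbed model belongs to the class. The function $\phi$ vanishes on $\delta\bZ$, and $\phi^{(k+1)}(x_0)=c_2\delta^{\beta-k}$. In both models the law of $(X(t_1),\dots,X(t_n))$ depends on $r$ only through its values on $\delta\bZ$; for the queue this is formula (\ref{eq:Lam}) written for $n$ points. Hence ${\rm TV}=0$. \epr

\subsection{Proof of Corollaries~\ref{co:1} and~\ref{co:2}}
For the queue $1\lesssim V_0(h_T)\le\log(1/h_T)$, so $\log(1/h_T)\asymp\log T$. The function $u/p^2(u)=(1\wedge\lambda u)/N^2(\eps(u))$ is non--decreasing. Thus $y\mapsto V_0(e^{-y})$ is concave, increasing and zero at the origin, and $V_0(h_T)\asymp V_0(1/T)$. The range $u<1/\lambda$ contributes at most one to this integral. Since $h_T^\beta=[V_0(h_T)/T]^{1/2}$, the substitution $u=\eps^2$ gives (\ref{eq:main}).

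If $|\cA|=m$, then $N\le m$. For the progression, $N(\eps)\asymp m\wedge\eps^{-1}$ on $(0,1]$. This proves (ii).

By (\ref{eq:pp}), $V_1(h)\asymp1/(hp^2(h))$ for $h\le\frac12$, so $Th_T^{2\beta-1}p^2(h_T)\asymp1$. We have $p\asymp1$ if $\cA=\bZ_+$, and $p^2(h)=h\vee\lambda^{-1}$ if $|\cA|=1$. This proves (iii).

In both cases of Corollary~\ref{co:2}, (\ref{eq:gauss}) gives $V_k(h)\asymp\int_h^1u^{-\gamma-1}\rd u$, and it remains to solve the equation for $h_T$. \epr

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, Z. and Hsing, T. (2005). The broken sample problem. {\em Probab. Theory Related Fields} {\bf 131}, 528--552.
\item Bingham, N.~H. and Pitts, S.~M. (1999). Non--parametric estimation for the $M/G/\infty$ queue. {\em Ann. Inst. Statist. Math.} {\bf 51}, 71--97.
\item Brown, M. (1970). An $M/G/\infty$ estimation problem. {\em Ann. Math. Statist.} {\bf 41}, 651--654.
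\item Cheng, Z. and Chen, S. (2026). Fixed--threshold one--bit Toeplitz covariance estimation under sparse--ruler sampling. arXiv:2606.11110.
\item Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one--bit quantization. {\em Ann. Statist.} {\bf 50}, 3538--3562.
\item Goldenshluger, A. (2015). Nonparametric estimation of service time distribution in the $M/G/\infty$ queue and related estimation problems. arXiv:1508.00076. Journal version: {\em Adv. in Appl. Probab.} {\bf 48} (2016), 1117--1138.
\item Goldenshluger, A. (2018). The $M/G/\infty$ estimation problem revisited. {\em Bernoulli} {\bf 24}, 2531--2568.
\item Hall, P. and Park, J. (2004). Nonparametric inference about service time distribution from indirect measurements. {\em J. R. Stat. Soc. Ser. B} {\bf 66}, 861--875.
\item Hinich, M. (1967). Estimation of spectra after hard clipping of Gaussian processes. {\em Technometrics} {\bf 9}, 391--400.
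\item Last, G. and Penrose, M. (2017). {\em Lectures on the Poisson Process}. Cambridge University Press.
\item McNeil, D.~R. (1967). Estimating the covariance and spectral density functions from a clipped stationary time series. {\em J. R. Stat. Soc. Ser. B} {\bf 29}, 180--195.
\item Montgomery, H.~L. and Vaughan, R.~C. (1974). Hilbert's inequality. {\em J. London Math. Soc. (2)} {\bf 8}, 73--82.
\item Plackett, R.~L. (1954). A reduction formula for normal multivariate integrals. {\em Biometrika} {\bf 41}, 351--360.
\item Sauri, O. and Veraart, A.~E.~D. (2022). Nonparametric estimation of trawl processes: theory and applications. arXiv:2209.05894.
\item Schramm, O. and Steif, J.~E. (2010). Quantitative noise sensitivity and exceptional times for percolation. {\em Ann. of Math.} {\bf 171}, 619--672.
\item Van Vleck, J.~H. and Middleton, D. (1966). The spectrum of clipped noise. {\em Proc. IEEE} {\bf 54}, 2--19.
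\end{list}}
\end{document}
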